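# PAC Learning Depth-3 AC⁰ Circuits of Bounded Top Fanin by Counting Subcubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Ren and Gu (2017) proved that depth-3 AC⁰ circuits of top fanin $K$ can be PAC learned in time $2^{\widetilde O(K\sqrt n)}$. Their proof uses polynomial and rational approximation, linear programming and VC theory.

We give a self-contained proof by elementary counting. The learner repeatedly picks a few equally labeled examples at random, and keeps the smallest subcube containing them unless it contains an example with the other label. The key claim follows from one use of the pigeonhole principle and one union bound. The proof gives the stronger time bound $2^{O(\sqrt{Kn\log n})}$, and the hypothesis is a CNF or DNF formula.

**Keywords:** PAC Learning, AC⁰ Circuits, DNF Formulae, Occam's Razor

## 1. Introduction

Linial et al. (1993) learn AC⁰ in quasi-polynomial time under the uniform distribution. Under arbitrary distributions much less is known. Valiant (1984) learns conjunctions in polynomial time. Bshouty (1996) learns polynomial-size DNF formulae in time $2^{\widetilde O(\sqrt n)}$, and Klivans and Servedio (2004) improve this to $2^{\widetilde O(n^{1/3})}$ using polynomial threshold functions (PTFs). Alekhnovich et al. (2008) learn $N$-term DNF formulae with DNF hypotheses in time $2^{O(\sqrt{n\log N}\log n)}$, and Hellerstein et al. (2012) reach the same bound more simply.

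For general depth-3 circuits of polynomial size, Chen et al. (2026) achieve time $2^{n-\Omega(n)}$. For top fanin $K$, Ding et al. (2017) achieve time $2^{\widetilde O(K\sqrt n)}$. They approximate the bottom gates by polynomials and the middle gates by rational functions, and clear denominators to obtain a PTF.

### 1.1. Our Results

We give an elementary proof of the main theorem of Ding et al. (2017), in the following stronger form.

**Theorem 1 (Main Result.)** *Depth-3 circuits with top fanin at most $K\ge1$ and middle fanin at most $s\ge2$ are learnable under every distribution, with accuracy $\epsilon$ and confidence $\delta$, in time*
$$2^{O(\sqrt{Kn\log s})}\cdot \mathrm{poly}\big(n,\tfrac1\epsilon,\log\tfrac1\delta\big).$$
*For AC⁰ circuits $s=\mathrm{poly}(n)$, so the first factor is at most $2^{\widetilde O(K\sqrt n)}$. It is sub-exponential whenever $K=O(n^{\epsilon_0})$ with $\epsilon_0<1$.*

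**Our Techniques.** By the distributive law, the zeros of an OR-AND-OR circuit form a union of $N\le s^K$ subcubes. Pick $t$ random zeros from the sample and let $Q$ be the smallest subcube containing them. With probability at least $N^{-t}$ they all come from one of the $N$ subcubes, and then $Q$ contains only zeros. Moreover $Q$ is very unlikely to contain only a tiny fraction of the sampled zeros, because there are just $3^n$ subcubes. Repeating the experiment therefore covers all the sampled zeros.

The distributive step is folklore. It already reduces the theorem of Ding et al. to learning DNF formulae, so the proofs to compare with are those of the known DNF learners. These follow two routes.

- Klivans and Servedio (2004) construct a PTF from Chebyshev polynomials. They then need a learner for halfspaces, such as polynomial-time linear programming with the VC theorem. For small $K$ their result gives a better bound than ours, namely $2^{\widetilde O(Kn^{1/3})}$.
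- Bshouty (1996) and Hellerstein et al. (2012) prove a structure theorem by repeatedly restricting a variable that occurs in many long terms. The latter work is the closest to ours. It covers the sample by subcubes, as we do, but finds them by searching for short "seeds". Seeds are shown to exist by an iterative construction with three cases and several invariants.

We need no approximation theory, halfspace learner or restriction process. Claim 2 replaces them. It also removes the factor $\log n$ from the exponent of Hellerstein et al.

Several ingredients are borrowed. Taking the smallest subcube through the examples is Valiant's rule for conjunctions. Generalizing from randomly chosen examples is an old heuristic (Muggleton and Feng, 1990). De et al. (2015) use the $N^{-t}$ observation to recover terms exactly from uniformly random satisfying assignments. Alman et al. (2026) balance the probability of a lucky guess against the fraction of the sample it captures, using Gaussian guesses for halfspaces. The step that we have not seen elsewhere is to combine the $N^{-t}$ observation with the count $3^n$, which makes it useful under every distribution.

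### 1.2. Organization

Section 2 fixes notation. Section 3 shows how to cover a sample by subcubes. Section 4 turns this into a learner and proves Theorem 1.

## 2. Preliminaries

### 2.1. Basic Notions

We write $\log$ for the logarithm to base 2. A *subcube* of $\{0,1\}^n$ is obtained by fixing some coordinates and leaving the others free. There are $3^n$ subcubes, and an intersection of subcubes is either a subcube or empty.

The *hull* of points $u^1,\dots,u^t$ is the subcube that fixes each coordinate on which they all agree to their common value. It contains the points, and it lies inside every subcube that contains them.

### 2.2. PAC Learning

**Definition 2 (PAC Learning)** A learner receives examples $(x,C(x))$, where $C$ is an unknown member of a known class and the points $x$ are drawn independently from an unknown distribution $D$. The *error* of a function $h$ is $\Pr_{x\leftarrow D}[h(x)\ne C(x)]$. The learner, which may toss coins, has accuracy $\epsilon$ and confidence $\delta$ if for every $C$ and $D$ it outputs a function of error less than $\epsilon$ with probability at least $1-\delta$.

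A function is *consistent* with a sample if it agrees with all the labels.

### 2.3. AC⁰ Circuits

A $\Sigma_3$-circuit is an OR of CNF formulae, and a $\Pi_3$-circuit is an AND of DNF formulae. Throughout, there are at most $K$ formulae (the top fanin), each with at most $s$ clauses or terms (the middle fanin). Negation exchanges the two types and preserves $K$ and $s$.

## 3. Subcube Representation

We use the parameters
$$N=\min(s^K,2^n),\qquad t=\Big\lceil\sqrt{n/\log N}\,\Big\rceil,\qquad \gamma=\frac{6^{-n/t}}{N},\qquad \eta=\frac{\gamma}{2N^t}.$$

### 3.1. Approximation with Random Hulls

**Claim 1** *The zero set of a $\Sigma_3$-circuit is a union of at most $N$ subcubes.*

**Proof** The circuit outputs 0 exactly when each of its CNF formulae has a false clause. There are at most $s^K$ ways to choose one clause from each formula. For each choice, the inputs falsifying all the chosen clauses form a subcube or the empty set. Also, any set is a union of at most $2^n$ single points. ■

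The next claim is the key step.

**Claim 2** *Let $Z$ be a union of at most $N$ subcubes and let $U\subseteq Z$ be nonempty. Let $Q$ be the hull of $t$ independent uniform points of $U$. With probability at least $\frac12N^{-t}$, both $Q\subseteq Z$ and $|Q\cap U|\ge\gamma|U|$.*

**Proof** One of the subcubes forming $Z$ contains at least $|U|/N$ points of $U$. If all $t$ points fall in it, then it contains $Q$. Hence
$$\Pr[Q\subseteq Z]\ge N^{-t}.$$
A fixed subcube with fewer than $\gamma|U|$ points of $U$ contains all $t$ points with probability at most $\gamma^t$. There are $3^n$ subcubes, so
$$\Pr\big[\,|Q\cap U|<\gamma|U|\,\big]\le3^n\gamma^t=2^{-n}N^{-t}\le\tfrac12N^{-t}.$$
Subtract the second bound from the first. ■

### 3.2. The Learning Strategy

Let $M=\lceil (n+\ln\frac2\delta)/\eta\rceil$. The procedure **Cover** takes a labeled sample and sets $U$ to be the set of sample points labeled 0. It repeats the following round $M$ times, stopping early if $U$ is empty.

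> Draw $t$ independent uniform points of $U$ and form their hull $Q$. If $Q$ contains no sample point labeled 1, keep $Q$ and replace $U$ by $U\setminus Q$.

If $U$ is empty at the end, Cover returns the function that is 0 on the kept subcubes and 1 elsewhere. Otherwise it fails.

**Claim 3** *Any function returned by Cover is consistent with the sample. If the labels come from a $\Sigma_3$-circuit, Cover fails with probability at most $\delta/2$.*

**Proof** When Cover returns a function, the kept subcubes cover every point labeled 0 and no point labeled 1. This gives consistency.

Now let $Z$ be the zero set of the circuit, and let $U_i$ be the set $U$ after $i$ rounds (empty after an early stop). A hull inside $Z$ is always kept. By Claims 1 and 2, whatever happened earlier, a round removes at least a $\gamma$ fraction of $U$ with probability at least $\frac12N^{-t}$. Thus $\mathbb E|U_{i+1}|\le(1-\eta)\,\mathbb E|U_i|$, and
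$$\Pr[U_M\ne\emptyset]\le\mathbb E|U_M|\le2^ne^{-\eta M}\le\delta/2.\qquad ■$$

## 4. The Learning Algorithm

### 4.1. Sample Complexity

Let $\mathcal H$ consist of the indicator functions of unions of at most $M$ subcubes, together with their negations. Then $|\mathcal H|\le2(3^n+1)^M\le2e^{2nM}$. Set
$$m=\Big\lceil\tfrac1\epsilon\big(2nM+\ln\tfrac4\delta\big)\Big\rceil.$$
The following is the Occam's razor argument of Blumer et al. (1987).

**Proposition 3** *With probability at least $1-\delta/2$ over $m$ examples, every consistent $h\in\mathcal H$ has error less than $\epsilon$.*

**Proof** A fixed function of error at least $\epsilon$ is consistent with probability at most $(1-\epsilon)^m\le e^{-\epsilon m}$, and $|\mathcal H|e^{-\epsilon m}\le\delta/2$. ■

### 4.2. Actual Description

---

**Algorithm 1:** Learning $\Sigma_3$- and $\Pi_3$-circuits

**Input:** $n,K,s,\epsilon,\delta$ and $m$ labeled examples.

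1. Run Cover. If it returns a function $h$, output $h$ and stop.
2. Flip all the labels and run Cover again. If it returns a function $h$, output $1-h$. Otherwise fail.

---

**Proof of Theorem 1** If the target is a $\Sigma_3$-circuit, the failure bound of Claim 3 applies to Step 1. If it is a $\Pi_3$-circuit, the bound applies to Step 2. So Algorithm 1 fails with probability at most $\delta/2$. An output of either step lies in $\mathcal H$ and is consistent with the original sample. By Proposition 3, the algorithm outputs a function of error less than $\epsilon$ with probability at least $1-\delta$.

There are at most $2M$ rounds, each of which forms the hull of $t\le n$ points and scans the sample. The time is therefore polynomial in $n$, $\frac1\epsilon$, $\log\frac1\delta$ and $\frac1\eta$. Since $1\le\log N\le n$, the choice of $t$ gives $(t+1)\log N\le3\sqrt{n\log N}$ and $n/t\le\sqrt{n\log N}$. Hence
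$$\log\tfrac1\eta=1+(t+1)\log N+\tfrac nt\log6\le1+6\sqrt{n\log N}\le1+6\sqrt{Kn\log s}.\qquad ■$$

We close with three remarks, none of which the proof uses.

First, the learner need not know which polynomial bounds the circuit size. Taking $s=\lceil n^{\log n}\rceil$ works for all sufficiently large $n$ and gives the exponent $O(\sqrt{Kn}\log n)$. Ding et al. (2017) choose their error parameter in the same way.

Second, the learner can be made deterministic given its examples, like that of Ding et al. Assume $\epsilon\le\frac14$. Implement each uniform draw by rejection sampling with at most $\lceil\log(2Mt/\delta)\rceil$ attempts, and let $B$ bound the total number of fair bits needed. Request $O(\frac B\epsilon\log\frac B\delta)$ further pairs of examples, and read the label patterns 01 and 10 as fair bits (von Neumann's trick). If fewer than $B$ bits appear, output the majority label as a constant function. When both labels have probability at least $\epsilon$, each pair yields a bit with probability at least $\epsilon$, so a shortage has probability at most $\delta$. Otherwise, by Hoeffding's inequality, the majority label has error less than $\epsilon$ except with probability $\delta$. The total failure probability is at most $3\delta$, so it suffices to rescale $\delta$.

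Third, Ding et al. obtain a PTF of degree $\widetilde O(K\sqrt n)$ on the way to their theorem. This too follows from Claim 1, by the construction of Klivans and Servedio (2004). Let $d_i(x)\in\{0,\dots,n\}$ be the Hamming distance from $x$ to the $i$th subcube of the zero set $Z$. It is an affine function of $x$. The Chebyshev polynomial $T_r$ of degree $r=\lceil\sqrt n\log(4N)\rceil$ satisfies $|T_r|\le1$ on $[0,1]$ and $T_r(1+\frac1n)\ge\frac12(1+n^{-1/2})^r\ge2N$. Therefore
$$\sum_i T_r\Big(1+\frac{1-d_i(x)}n\Big)$$
is at most $N$ outside $Z$ and at least $N+1$ on $Z$. Comparing it with $N+\frac12$ computes the $\Sigma_3$-circuit, or its negation, in degree $O(K\sqrt n\log s)$.
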